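\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumerate,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}

\title{On the Number of Statistics That Determine\\ Completion-Time Moments under Catastrophe}
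\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a task that is restarted at independent, identically distributed intervals, and count the expectations of the base law that are needed to determine a moment of the completion time. Our main result is that the $k$-th moment requires exactly $k+\min(k,d)$ expectations, where $d\le\infty$ is the degree of the catastrophe hazard as a rational function, suitably defined. We assume only that the survival function of the interval is non-constant on the time set and, in discrete time, positive. The case $d=0$ strengthens the characterization of geometric-tail and Poisson catastrophe by Wang and Lu: it is enough that, for a single $k$, the $k$-th moment be some function of some $k$ expectations. We also show that derivative reduction at finitely many points of the right half-plane characterizes exponential-polynomial survival functions. Finally, the characterization is stable. The least uniform error with which one expectation predicts the mean is exactly half the oscillation of the mean residual life of the interval, and a hazard within $\varepsilon$ of a constant $q$ lets $k$ expectations predict the $k$-th moment with relative error at most $\varepsilon/q$.
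\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Many models involve a task whose progress is erased from time to time, after which it begins afresh. The law of the time between erasures varies with the application:
\begin{itemize}
\item \emph{Randomized algorithms} are restarted after a fixed timeout~\cite{LSZ93};
\item \emph{Diffusive search} is most often reset at Poisson times~\cite{EM11,EMS20};
\item \emph{Non-Markovian protocols} use Gamma intervals~\cite{EM16} or hazards that decay with age~\cite{KT19,MDPR24}.
\end{itemize}

Wang and Lu~\cite{WL26} recently found what is algebraically special about a constant hazard. Let $g$ be the probability generating function (PGF) of the base task, and let $T$ be the completion time. For discrete hazards $h_t\in(0,1)$, their main theorem states that four properties are equivalent:
\begin{itemize}
\item the hazard is constant for $t\ge2$ (\emph{geometric tail});
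\item the PGF of $T$ is a ratio of affine functions of $g$, evaluated at one linearly shifted argument;
\item there is $z_0\in(0,1)$ such that, for every $k$, the $k$-th factorial moment of $T$ is a function of $g(z_0),\dots,g^{(k-1)}(z_0)$ (\emph{derivative reduction});
\item the success probability of an attempt is proportional to one value $g(z_0)$.
\end{itemize}
For positive, locally integrable hazards in continuous time, the analogous properties characterize Poisson resetting.

That theorem concerns one prescribed kind of data, the derivatives of $g$ at one point, and its converse is proved from the mean. It does not say whether other data could serve another mechanism equally well, whether a higher moment alone identifies the mechanism, or how much more data the other mechanisms need. These are all parts of one question:

\begin{quote}
\emph{For a given catastrophe mechanism, which expectations of the base law determine the $k$-th moment of $T$, and how many are needed?}
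\end{quote}

We answer this question exactly, in discrete and continuous time together.

\subsection{Setup and the Hazard Degree}\label{sec:setup}

The time set $\TT$ is $\{1,2,\dots\}$ or $(0,\infty)$. A \emph{mechanism} is the law of a catastrophe time $R$ with values in $\TT\cup\{\infty\}$. Write $S(x)=P(R>x)$ for real $x\ge0$. \emph{Throughout, we assume that $S$ is not constant on $\TT$ and, in discrete time, that $S>0$.} The discrete hazards $h_t=P(R=t)/S(t-1)$ therefore lie in $[0,1)$. In continuous time, $R$ may have atoms, a singular part, or bounded support.

The base time $T_0\in\TT$ has law $\pi$ and is independent of $R$. We write $\pi f=E[f(T_0)]$. Each attempt uses a fresh copy of $(T_0,R)$, lasts $T_0\wedge R$, and succeeds if $T_0<R$, which has probability $p=\pi S$. The completion time $T$ is the total length of the attempts up to and including the first success. Unless stated otherwise, $\pi$ ranges over the class $\cP$ of finitely supported laws on $\TT$ with $p>0$.

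A \emph{statistic} is an expectation $\pi f$, where $f:\TT\to\RR$ is arbitrary and may depend on the mechanism. Statistics $\pi f_1,\dots,\pi f_n$ \emph{determine} a quantity if it equals $\psi(\pi f_1,\dots,\pi f_n)$ for some function $\psi$ and all $\pi$. No regularity is required of $\psi$.

\begin{definition}[Hazard degree]\label{def:degree}
A pair $(a,b)$ of real polynomials is a \emph{hazard relation} if
\begin{align*}
 b(t)\,h_t&=a(t)\quad\text{for all integers }t\ge2 &&\text{(discrete time)},\\
 b(t)\,P(R\in dt)&=a(t)S(t)\,dt\quad\text{on }(0,\infty) &&\text{(continuous time)}.
\end{align*}
The \emph{hazard degree} $d$ is the least value of $\max(\deg a,\deg b)$ over relations $(a,b)\ne(0,0)$. If there is no such relation, $d=\infty$.
\end{definition}

When the hazard is a rational function $a/b$ in lowest terms, $d=\max(\deg a,\deg b)$. For $k\ge1$, define the following space of functions of $x\in\TT$:
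\begin{equation}\label{eq:V}
 \cV_k=\spn\Bigl\{1,\ \ x^jS(x),\ \ \int_0^x t^jS(t)\,dt\ :\ 0\le j<k\Bigr\}.
\end{equation}

\subsection{Main Results}

\noindent\textbf{I.\ The exact number of statistics.}
We treat ordinary and factorial moments together by allowing any polynomial.

\begin{theorem}[Exact count]\label{thm:A}
Let $\varphi$ be a real polynomial of degree $k\ge1$. The statistics $\pi f_1,\dots,\pi f_n$ determine $E[\varphi(T)]$ if and only if $\cV_k\subset\spn\{1,f_1,\dots,f_n\}$. The least possible $n$ is
\[
 k+\min(k,d).
\]
\end{theorem}

The criterion depends on $\varphi$ only through its degree, so statistics that determine the $k$-th moment also determine all lower moments. Theorem~\ref{thm:count} gives the same count for smooth base densities, and for arbitrarily small contaminations of a fixed base law.

\medskip
\noindent\textbf{II.\ Characterization from a single moment or transform value.}

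\begin{theorem}[Characterization]\label{thm:B}
The following are equivalent:
\begin{enumerate}[\rm (A)]
\item The mechanism has geometric tail (discrete time) or is Poisson resetting (continuous time).
\item For some $\theta>0$, the number $E[e^{-\theta T}]$ is determined by one statistic.
\item For some $k\ge1$ and some polynomial $\varphi$ of degree $k$, $E[\varphi(T)]$ is determined by $k$ statistics.
\end{enumerate}
\end{theorem}

Compared with~\cite{WL26}, the statistics and the form of the dependence are arbitrary, any single moment or transform value suffices, and no density is assumed for $R$. By Theorem~\ref{thm:A}, no mechanism manages with fewer than $k$ statistics. Moreover, for $0\le e<k$, the $k$-th moment is determined by $k+e$ statistics exactly when $d\le e$.

\medskip
\noindent\textbf{III.\ Derivative reduction at several points.}
Restricting the statistics to derivatives of $\hat\pi(\lambda)=E[e^{-\lambda T_0}]$ leads to a different class.

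\begin{theorem}[Several points]\label{thm:C}
Fix $k\ge1$. The moment $E[T^k]$ is determined by finitely many values and derivatives of $\hat\pi$ at fixed points with positive real part if and only if $S$ agrees on $\TT$ with a finite sum $\sum_\zeta Q_\zeta(x)e^{-\zeta x}$, where the $Q_\zeta$ are polynomials and $\operatorname{Re}\zeta>0$.
\end{theorem}

Theorem~\ref{thm:multi} specifies which derivatives are needed at each point, and shows that the condition is equivalent to a multi-point affine structure.

\medskip
\noindent\textbf{IV.\ Stability.}
Wang and Lu ask how derivative reduction degrades for nearly constant hazards and for Gamma intervals. We measure the degradation by the error in the moment itself. Let $m(x)=E[R-x\mid R>x]$ be the mean residual life, defined for $x\in\TT$ with $S(x)>0$.

\begin{theorem}[Stability]\label{thm:D}
\mbox{}
\begin{enumerate}[\rm (a)]
\item With the right side read as $\infty$ when $E[R]=\infty$,
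\[
 \inf_{f,\psi}\ \sup_{\pi\in\cP}\ \bigl|E[T]-\psi(\pi f)\bigr|=\tfrac12\,(\sup m-\inf m).
\]
\item Let $q>0$. Suppose that $|h_t-q|\le\varepsilon$ for all $t\ge2$ or, in continuous time, that $R$ has a hazard rate $h$ with $|h-q|\le\varepsilon$. Then for every $k\ge1$ there are $f_1,\dots,f_k$ and $\psi$ such that, for all $\pi\in\cP$,
\[
 \bigl|E[T^k]-\psi(\pi f_1,\dots,\pi f_k)\bigr|\le\frac{\varepsilon}{q}\,E[T^k].
\]
\item In discrete time, fix $k\ge1$, $N\ge k+2$, $h_1\in[0,1)$ and $q\in(0,1)$. There are $c_0,\varepsilon_0>0$, depending only on these parameters, with the following property. If $|h_t-q|\le\varepsilon_0$ for $2\le t\le N$, then for all $f_1,\dots,f_k$ and $\psi$, some law $\pi$ on $\{1,\dots,N\}$ satisfies
\[
 \bigl|E[T^k]-\psi(\pi f_1,\dots,\pi f_k)\bigr|\ge c_0\,\omega\,E[T^k],
 \qquad \omega=\max_{2\le t\le N}h_t-\min_{2\le t\le N}h_t.
\]
\end{enumerate}
\end{theorem}

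The relative error in (b) does not grow with $k$. Part (c) shows that, in discrete time and for each fixed $k$, its linear order cannot be improved.

\subsection{Architecture of the Paper}

\S\ref{sec:completion} recalls the renewal formula and computes the dimension of $\cV_k$. \S\ref{sec:count} proves Theorem~\ref{thm:A} by studying the pole of a moment at $p=0$. \S\ref{sec:char} deduces Theorems~\ref{thm:B} and~\ref{thm:C}, and \S\ref{sec:stab} proves Theorem~\ref{thm:D}. \S\ref{sec:app} applies the results to standard protocols. \S\ref{sec:related} reviews earlier work, and \S\ref{sec:further} lists open questions.

\section{Completion Time under General Catastrophe}\label{sec:completion}

\subsection{The Transform Formula}

For $z\le0$, put
\[
 A(z)=E[e^{zT_0}S(T_0)],\qquad
 L(z)=E\int_0^{T_0}e^{zt}S(t)\,dt,\qquad
 K(z)=1-E[e^{zR};\,R\le T_0].
\]
The Taylor coefficients of $L$ and $K$ at $0$, when finite, are the statistics $L_j=\pi\ell_j$ and $K_j=\pi\kappa_j$, where
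\[
 \ell_j(x)=\frac1{j!}\int_0^x t^jS(t)\,dt,\qquad
 \kappa_0=S,\qquad
 \kappa_j(x)=-\frac1{j!}E[R^j;\,R\le x]\quad(j\ge1).
\]
In particular, $K_0=p$. The next lemma is the standard renewal formula for restart~\cite{PR17,CS18,BP21,FP21}.

\begin{lemma}[Renewal formula]\label{lem:renewal}
If $p>0$, then $A=K+zL$ and $E[e^{zT}]=A/K=1+zL/K$ for $z\le0$. If also $E[(T_0\wedge R)^k]<\infty$, then
\begin{equation}\label{eq:moment}
 E[T^i]=i!\,[z^{i-1}]\frac{L(z)}{K(z)},\qquad 1\le i\le k,
\end{equation}
where $[z^j]$ denotes the coefficient of $z^j$.
\end{lemma}

\begin{proof}
Both $1+zL$ and $A+1-K$ equal $E[e^{z(T_0\wedge R)}]$. Conditioning on the first attempt gives $E[e^{zT}]=A+(1-K)E[e^{zT}]$, and $K\ge p>0$. Under the moment assumption, $E[T^k]<\infty$: condition on the geometric number of attempts and apply Minkowski's inequality. Comparing one-sided Taylor expansions at $0$ gives~\eqref{eq:moment}.
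\end{proof}

For a point mass at $x$, the identity $A=K+zL$, whose proof did not use $p>0$, gives $x^jS(x)/j!=\kappa_j(x)+\ell_{j-1}(x)$ for $j\ge1$. Hence
\begin{equation}\label{eq:V2}
 \cV_k=\spn\{1,\ell_0,\dots,\ell_{k-1},\kappa_0,\dots,\kappa_{k-1}\}.
\end{equation}

A single transform value can be expressed through the mean for another mechanism.

\begin{lemma}[Discounting]\label{lem:discount}
For $\theta>0$, let $T^{(\theta)}$ be the completion time under the mechanism whose survival function on $\TT$ is $S_\theta(x)=e^{-\theta x}S(x)$. Then
\[
 1/E[e^{-\theta T}]=1+\vartheta\,E[T^{(\theta)}],
\]
where $\vartheta=\theta$ in continuous time and $\vartheta=1-e^{-\theta}$ in discrete time.
\end{lemma}

\begin{proof}
The left side is $1+\theta L(-\theta)/A(-\theta)$, and $A(-\theta)=\pi S_\theta$. In continuous time, $\theta L(-\theta)=\vartheta E\int_0^{T_0}S_\theta(t)\,dt$. In discrete time $S$ is constant on each $[t,t+1)$, so $\theta L(-\theta)=\vartheta E\sum_{t=0}^{T_0-1}S_\theta(t)$. Now apply~\eqref{eq:moment} with $i=1$ to the new mechanism.
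\end{proof}

\subsection{Hazard Relations and the Dimension of \texorpdfstring{$\cV_k$}{Vk}}

For polynomials $a$ and $b$, define
\[
 u_{a,b}(x)=\int_0^x a(t)S(t)\,dt-E[b(R);\,R\le x].
\]
Put $\bar a=a$ in continuous time and $\bar a(t)=\int_{t-1}^t a(s)\,ds$ in discrete time. The map $a\mapsto\bar a$ is a linear bijection that preserves the leading term.

\begin{proposition}[Dimension]\label{prop:dim}
\mbox{}
\begin{enumerate}[\rm (a)]
\item The function $u_{a,b}$ is constant on $\TT$ if and only if $(\bar a,b)$ is a hazard relation.
\item $\dim\cV_k=1+k+\min(k,d)$.
\item We have $d=0$ if and only if $S(x)=Ce^{-rx}$ on $\TT$ for some $C,r>0$, that is, if and only if the mechanism has geometric tail or is Poisson resetting.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In continuous time, the Stieltjes measure of $u_{a,b}$ is $a(t)S(t)\,dt-b(t)P(R\in dt)$. In discrete time,
\begin{equation}\label{eq:increment}
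 u_{a,b}(t)-u_{a,b}(t-1)=S(t-1)\bigl(\bar a(t)-b(t)h_t\bigr),\qquad t\ge2.
\end{equation}

(b) Relations are closed under addition and under multiplication by polynomials. A relation with $b=0$ has $a=0$, because $a$ then has infinitely many zeros. The second components of the relations form an ideal of $\RR[t]$. If $d<\infty$, let $(a_0,b_0)$ be a relation whose second component generates this ideal. Every relation is then a polynomial multiple of $(a_0,b_0)$, and $d=\max(\deg a_0,\deg b_0)$. So the relations with both degrees less than $k$ form a space of dimension $\max(k-d,0)$. This also holds when $d=\infty$.

By~\eqref{eq:V2}, the map $(a,b)\mapsto u_{a,b}$ sends the $2k$-dimensional space of pairs with degrees less than $k$ onto $\cV_k$ modulo constants. By (a), its rank is $2k-\max(k-d,0)=k+\min(k,d)$.

(c) A nonzero constant relation has $b\ne0$. In discrete time it says that $h_t$ is constant for $t\ge2$. In continuous time it says that $S(x)=1-r\int_0^xS(t)\,dt$ for some $r$, so $S(x)=e^{-rx}$. In both cases the constant hazard is positive, since $S$ is not constant. The converse is immediate; in continuous time $C=S(0+)=1$.
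\end{proof}

\begin{lemma}[Non-proportionality]\label{lem:mono}
If $S$ is not constant on a set $I\subset\TT$, then neither $\ell_0$ nor $\kappa_1$ is a scalar multiple of $\kappa_0$ on $I$.
\end{lemma}

\begin{proof}
On $I$, both $\ell_0$ and $-\kappa_1$ are nonnegative, nondecreasing and not identically zero. If either equalled $\gamma S$, then $\gamma>0$. Thus $S$ would be nondecreasing, and hence constant, on $I$.
\end{proof}

\section{The Exact Number of Statistics}\label{sec:count}

Fix $\varphi(t)=\sum_{i=0}^k\varphi_it^i$ with $\varphi_k\ne0$, and write
\[
 y(\pi)=(L_0,\dots,L_{k-1},K_0,\dots,K_{k-1})\in\RR^{2k}.
\]
In this section we regard $L_j$ and $K_j$ as coordinates on $\RR^{2k}$, and set $L(z)=\sum_{j<k}L_jz^j$ and $K(z)=\sum_{j<k}K_jz^j$. By~\eqref{eq:moment}, $E[\varphi(T)]=\Phi(y(\pi))$, where
\begin{equation}\label{eq:Phi}
 \Phi=\varphi_0+\sum_{i=1}^k i!\,\varphi_i\,[z^i]\frac{zL(z)}{K(z)}.
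\end{equation}
This is a polynomial divided by a power of $K_0$.

Proposition~\ref{prop:dim} already shows that $k+\min(k,d)$ statistics suffice. The difficulty is the lower bound. The vectors $y(\pi)$ lie in an affine subspace that depends on the mechanism, and cancellations on that subspace might make $\Phi$ constant in some direction. Example~\ref{ex:sibuya} shows that this does happen for the variance. We exclude it for moments by continuing $\Phi$ to the hyperplane $K_0=0$, where only a few coordinates enter the leading singularity.

\subsection{The Pole at Zero Success Probability}

Write a direction as $v=(\dot L_0,\dots,\dot L_{k-1},\dot K_0,\dots,\dot K_{k-1})$, with the conventions $\dot L_{-1}=\dot K_k=0$. The \emph{order} of $v\ne0$ is the least $j\in\{0,\dots,k\}$ for which $(\dot L_{j-1},\dot K_j)\ne(0,0)$.

\begin{lemma}[Pole lemma]\label{lem:pole}
Let $Y\subset\RR^{2k}$ be an affine subspace on which $K_0$ is not constant, and on which neither $L_0$ nor, if $k\ge2$, $K_1$ is a scalar multiple of $K_0$. Let $v\in\RR^{2k}\setminus\{0\}$ have order $j$. Suppose that $\partial_v\Phi=0$ on a nonempty relatively open subset of $Y\cap\{K_0\ne0\}$. Then $1\le j\le k-1$, and there are $c\ne0$ and $\gamma\in\RR$ such that
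\begin{equation}\label{eq:pole}
 K_1+cL_0+\gamma K_0=0\ \text{ on }Y,\qquad c\,\dot L_{j-1}=(k-j)\dot K_j.
\end{equation}
\end{lemma}

\begin{proof}
Since $\partial_v\Phi$ is rational, it vanishes on all of $Y\cap\{K_0\ne0\}$. The set $Y^0=Y\cap\{K_0=0\}$ is a hyperplane of $Y$. An affine function on $Y$ vanishes on $Y^0$ exactly when it is a multiple of $K_0$. Thus $L_0\not\equiv0$ on $Y^0$, and $K_1\not\equiv0$ on $Y^0$ if $k\ge2$.

\emph{Step 1: The leading singularity.}
Put $\dot L(z)=\sum_{i<k}\dot L_iz^i$ and $\dot K(z)=\sum_{i<k}\dot K_iz^i$. Then
\[
 \partial_v\Phi=\sum_{i=1}^k i!\,\varphi_i\,[z^i]H(z),\qquad
 H=\frac{z\dot L}{K}-\frac{zL\dot K}{K^2}.
\]
Fix a point of $Y^0$ and approach it along a line in $Y$ parametrized by $K_0=\epsilon$. Substitute $z=\epsilon w$. As $\epsilon\to0$, coefficientwise in $w$,
\[
 \frac{K(\epsilon w)}{\epsilon}\to1+K_1w,\quad
 L(\epsilon w)\to L_0,\quad
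 \frac{\epsilon w\,\dot L(\epsilon w)}{\epsilon^j}\to\dot L_{j-1}w^j,\quad
 \frac{\dot K(\epsilon w)}{\epsilon^j}\to\dot K_jw^j.
\]
Here $L_0$ and $K_1$ are evaluated at the chosen point, and $K_1$ is read as $0$ if $k=1$. Therefore
\[
 \epsilon^{1-j}H(\epsilon w)\to
 \frac{\dot L_{j-1}\,w^j}{1+K_1w}-\frac{\dot K_jL_0\,w^{j+1}}{(1+K_1w)^2}.
\]
We have $\epsilon^{k+1-j}[z^i]H(z)=\epsilon^{k-i}[w^i]\bigl(\epsilon^{1-j}H(\epsilon w)\bigr)$. Hence only the term $i=k$ contributes to the limit of $\epsilon^{k+1-j}\partial_v\Phi$. That limit is zero and $\varphi_k\ne0$, so the coefficient of $w^k$ in the limiting series vanishes.

If $j=k$, this says that $\dot L_{k-1}=0$, contrary to the definition of $j$. So $j<k$, and the vanishing of the coefficient reads
\begin{equation}\label{eq:leading}
 (-K_1)^{k-j-1}\bigl(\dot L_{j-1}K_1+(k-j)\dot K_jL_0\bigr)=0\quad\text{on }Y^0.
\end{equation}

\emph{Step 2: The resulting linear identity.}
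The first factor of~\eqref{eq:leading} is $1$ if $j=k-1$. Otherwise $k\ge2$, and it is a nonzero polynomial on $Y^0$. So the second factor vanishes identically on $Y^0$.

If $\dot L_{j-1}=0$, then $\dot K_j\ne0$ and $L_0\equiv0$ on $Y^0$, which is excluded. Hence $\dot L_{j-1}\ne0$, and in particular $j\ge1$ and $k\ge2$. Put $c=(k-j)\dot K_j/\dot L_{j-1}$. Then $K_1+cL_0$ vanishes on $Y^0$, so it is a multiple of $K_0$ on $Y$. Finally, $c\ne0$ because $K_1\not\equiv0$ on $Y^0$.
\end{proof}

\subsection{The Counting Theorem}

\begin{definition}[Rich class]
A class $\cC$ of laws on $\TT$ is \emph{$k$-rich} if it is convex, each of its members has $p>0$ and $E[(T_0\wedge R)^k]<\infty$, and the only $u\in\cV_k$ with $\pi u=0$ for all $\pi\in\cC$ is $u=0$.
\end{definition}

The class $\cP$ is $k$-rich. In fact any function $u$ with $\pi u=0$ on $\cP$ vanishes: test it on $\delta_{x_0}$ and $\frac12(\delta_{x_0}+\delta_x)$, where $S(x_0)>0$. In continuous time, the smooth compactly supported densities with $p>0$ also form a $k$-rich class, by the same mixing argument and the right-continuity of the functions in $\cV_k$. A third example is $\{(1-\eta)\pi_0+\eta\pi:\pi\in\cP\}$, for any fixed $\eta\in(0,1)$ and any fixed $\pi_0$ with $E[(T_0\wedge R)^k]<\infty$. A function annihilated by this class is constant, and hence zero.

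\begin{theorem}[Exact count on a rich class]\label{thm:count}
Let $\cC$ be $k$-rich, let $\varphi$ have degree $k\ge1$, and let $f_1,\dots,f_n$ be integrable under every $\pi\in\cC$. The statistics $\pi f_1,\dots,\pi f_n$ determine $E[\varphi(T)]$ on $\cC$ if and only if, for each $u\in\cV_k$, $\pi u$ is an affine function of them on $\cC$. The least possible $n$ is $k+\min(k,d)$.
\end{theorem}

\begin{proof}
Sufficiency follows from~\eqref{eq:V2} and~\eqref{eq:Phi}. For necessity, let $Y$ be the affine hull of $y(\cC)$. By richness, an affine identity among the $L_i$ and $K_i$ holds on $Y$ exactly when the same identity among the $\ell_i$ and $\kappa_i$ holds on $\TT$. By Lemma~\ref{lem:mono}, $Y$ therefore satisfies the hypotheses of Lemma~\ref{lem:pole}.

\emph{Step 1: A direction that the statistics do not detect.}
The set
\[
 \Gamma=\{(y(\pi),\pi f_1,\dots,\pi f_n):\pi\in\cC\}\subset\RR^{2k}\times\RR^n
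\]
is convex. If the projection of its affine hull to $\RR^n$ is injective, then $y(\pi)$ is an affine function of the statistics, as required. Suppose instead that some $(v,0)$ with $v\ne0$ is parallel to this affine hull. Then $v$ is parallel to $Y$.

Through each relative interior point of $\Gamma$ there is a segment in $\Gamma$ with direction $(v,0)$. The statistics are constant along it, and hence so is $\Phi$. The relative interior of $\Gamma$ projects onto a nonempty relatively open subset of $Y\cap\{K_0>0\}$, on which $\partial_v\Phi=0$. Let $j$, $c$ and $\gamma$ be given by Lemma~\ref{lem:pole}.

\emph{Step 2: The hazard must have the form $c/(t+\gamma)$.}
By~\eqref{eq:pole}, $\kappa_1+c\ell_0+\gamma\kappa_0=0$ on $\TT$. Equivalently, $u_{c,\,t+\gamma}\equiv-\gamma$. By Proposition~\ref{prop:dim}(a), $(c,\,t+\gamma)$ is a hazard relation.

\emph{Step 3: This case is also impossible.}
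Multiplying by $t^{j-1}$ gives the relation $(ct^{j-1},\,b)$ with $b=t^j+\gamma t^{j-1}$. Choose $a$ with $\bar a=ct^{j-1}$, so that $a$ has leading term $ct^{j-1}$. Then $u_{a,b}$ is constant on $\TT$, and
\[
 u_{a,b}-c\,(j-1)!\,\ell_{j-1}-j!\,\kappa_j\in\spn\{1,\kappa_{j-1},\ell_0,\dots,\ell_{j-2}\}.
\]
Since $j\le k-1$, this is an affine identity among the coordinates on $Y$. Differentiate it in the direction $v$, which is parallel to $Y$. As $v$ has order $j$, we have $\dot K_{j-1}=0$ and $\dot L_i=0$ for $i\le j-2$. We obtain
\[
 c\,\dot L_{j-1}=-j\,\dot K_j.
\]
But~\eqref{eq:pole} gives $c\,\dot L_{j-1}=(k-j)\dot K_j$. Hence $k\dot K_j=0$, and then $\dot L_{j-1}=0$ because $c\ne0$. This contradicts the definition of $j$, and necessity follows.

\emph{Step 4: The count.}
By richness, the functions $\pi\mapsto\pi u$ with $u\in\cV_k$ form a space of dimension $\dim\cV_k$. Thus $n+1\ge\dim\cV_k$, with equality for a basis of $\cV_k$ modulo constants. Proposition~\ref{prop:dim}(b) completes the proof.
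\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take $\cC=\cP$. As noted above, an identity $\pi u=\beta_0+\sum_i\beta_i\,\pi f_i$ holds on $\cP$ exactly when $u=\beta_0+\sum_i\beta_if_i$ on $\TT$.
\end{proof}

\begin{remark}[The non-constancy assumption]
It cannot be dropped. If $R=\infty$ almost surely, then $E[T^k]=E[T_0^k]$ is a single statistic.
\end{remark}

\section{Characterization Theorems}\label{sec:char}

\subsection{Geometric-Tail and Poisson Catastrophe}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Theorem~\ref{thm:A}, (C) is equivalent to $d=0$, which is (A) by Proposition~\ref{prop:dim}(c). By Lemma~\ref{lem:discount}, (B) says that one statistic determines $E[T^{(\theta)}]$. By the case $k=1$ of Theorem~\ref{thm:A} and Proposition~\ref{prop:dim}(c), this holds exactly when $e^{-\theta x}S(x)$ is a multiple of a decreasing exponential on $\TT$. Since $S$ is nonincreasing and not constant, that is again (A).
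\end{proof}

\subsection{Affine Structure at Several Points}

Let $Z$ be a finite nonempty set of complex numbers with positive real part, closed under conjugation. In discrete time its points are taken modulo $2\pi\mathrm i$. Fix integers $n_\zeta=n_{\bar\zeta}\ge1$. For $j\ge0$ and $\theta\ge0$, put
\begin{align*}
 \cJ_j(\theta)&=\bigl(\hat\pi^{(i)}(\theta+\zeta):\ \zeta\in Z,\ 0\le i<n_\zeta+j\bigr),\\
 \cE_j&=\spn_{\mathbb C}\bigl\{x^ie^{-\zeta x}:\ \zeta\in Z,\ 0\le i<n_\zeta+j\bigr\}.
\end{align*}
In discrete time $\hat\pi(\lambda)=g(e^{-\lambda})$. The derivatives of $\hat\pi$ at $\lambda$ up to a given order are then invertible linear combinations of those of $g$ at $e^{-\lambda}$.

\begin{theorem}[Multi-point characterization]\label{thm:multi}
The following are equivalent:
\begin{enumerate}[\rm (i)]
\item $S\in\cE_0$, as a function on $\TT$.
\item For every $\theta>0$, $E[e^{-\theta T}]$ is a ratio of two affine functions of $\cJ_0(\theta)$ whose coefficients do not depend on $\pi$.
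\item For some $\theta>0$, $\cJ_0(\theta)$ determines $E[e^{-\theta T}]$.
\item For every $k\ge1$, $\cJ_{k-1}(0)$ determines the first $k$ moments of $T$.
\item For some $k\ge1$ and some polynomial $\varphi$ of degree $k$, $\cJ_{k-1}(0)$ determines $E[\varphi(T)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Applying Theorem~\ref{thm:A} to real and imaginary parts, $\cJ_j(\theta)$ determines a polynomial moment of degree $k$ exactly when $\cV_k\subset\mathbb C+e^{-\theta x}\cE_j$. We use two further facts. The functions $1$ and $x^ie^{-\zeta x}$, for $\zeta\in Z$ and $i\ge0$, are linearly independent on $\TT$. Also, differentiation and the unit difference operator are bijections of $e^{-\theta x}\cE_j$, since they are triangular with nonzero diagonal entries $-(\theta+\zeta)$ and $e^{-\theta-\zeta}-1$.

(i)$\Rightarrow$(iv). For $j<k$ we have $x^jS\in\cE_{k-1}$. In continuous time, the derivative of $\int_0^xt^jS(t)\,dt$ is $x^jS(x)$. In discrete time, its forward difference is $S(x)\int_x^{x+1}t^j\,dt$. Both lie in $\cE_{k-1}$, so $\cV_k\subset\mathbb C+\cE_{k-1}$.

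(v)$\Rightarrow$(i). The functions $\ell_0$, $S$ and $x^{k-1}S$ lie in $\mathbb C+\cE_{k-1}$. In particular $\ell_0$ is bounded, so $S(x)\to0$ and $S=\sum_\zeta Q_\zeta(x)e^{-\zeta x}$ with no constant term. By linear independence, each $x^{k-1}Q_\zeta$ has degree less than $n_\zeta+k-1$. Hence $\deg Q_\zeta<n_\zeta$.

(i)$\Rightarrow$(ii). We have $S_\theta\in e^{-\theta x}\cE_0$. As above, the space $\cV_1$ of the discounted mechanism lies in $\mathbb C+e^{-\theta x}\cE_0$. By~\eqref{eq:moment}, $E[T^{(\theta)}]$ is a ratio of affine functions of $\cJ_0(\theta)$. By Lemma~\ref{lem:discount}, so is $E[e^{-\theta T}]$.

(iii)$\Rightarrow$(i). By Lemma~\ref{lem:discount}, $\cJ_0(\theta)$ determines $E[T^{(\theta)}]$. Hence $S_\theta\in\mathbb C+e^{-\theta x}\cE_0$, and the constant vanishes because $S_\theta(x)\to0$.

The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are trivial.
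\end{proof}

Theorem~\ref{thm:C} follows, since any finite family of derivatives at points with positive real part is contained in $\cJ_{k-1}(0)$ for a suitable choice of $Z$ and $(n_\zeta)$. One real point with $n_\zeta=1$ gives the affine structure and derivative reduction of~\cite{WL26}.

\section{Stability of the Characterization}\label{sec:stab}

\subsection{The Exact Error for the Mean}

\begin{proof}[Proof of Theorem~\ref{thm:D}(a)]
Write $F=\ell_0$, $\mu=E[R]=F(\infty)$, and $\Lambda(\pi)=E[T]=\pi F/\pi S$. If $\mu<\infty$, put $G=\mu-F$. Then $G=mS$ where $S>0$, and $G=0$ elsewhere. Both $G$ and $S$ tend to $0$ at infinity, and
\begin{equation}\label{eq:mrl}
 \Lambda(\pi)=\frac{\mu}{\pi S}-\frac{\pi G}{\pi S}.
\end{equation}

\emph{Upper bound.}
We may assume that $\mu$ and $\sup m$ are finite. The ratio $\pi G/\pi S$ is a weighted average of values of $m$. So it suffices to take $f=S$ and $\psi(p)=\mu/p-\frac12(\sup m+\inf m)$.

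\emph{Lower bound.}
Suppose that $(f,\psi)$ has uniform error $\eta<\infty$. Then $|\Lambda(\pi)-\Lambda(\pi')|\le2\eta$ whenever $\pi f=\pi'f$.

\emph{Step 1: The statistic must be equivalent to $p$.}
Let $\pi f=\pi'f$. For $\epsilon\in(0,1)$ and $t\in\TT$, the mixtures $\epsilon\pi+(1-\epsilon)\delta_t$ and $\epsilon\pi'+(1-\epsilon)\delta_t$ also share the statistic. If $\mu<\infty$, then by~\eqref{eq:mrl} the difference of their values of $\Lambda$ tends, as $t\to\infty$, to
\[
 \frac{\mu}{\epsilon}\Bigl(\frac1{\pi S}-\frac1{\pi'S}\Bigr)-\frac{\pi G}{\pi S}+\frac{\pi'G}{\pi'S}.
\]
This stays bounded as $\epsilon\to0$, so $\pi S=\pi'S$. If $\mu=\infty$, take $\epsilon=\frac12$. The difference is then
\[
 \frac{F(t)\,(\pi'S-\pi S)}{(\pi S+S(t))(\pi'S+S(t))}+O(1),
\]
and $F(t)\to\infty$ again forces $\pi S=\pi'S$.

Every finitely supported signed measure $\nu$ of total mass zero is a multiple of a difference of two laws in $\cP$. Thus $\nu f=0$ implies $\nu S=0$, and so $S=\alpha f+\beta$ for some constants. Since $S$ is not constant, $\alpha\ne0$. Consequently,
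\begin{equation}\label{eq:same-p}
 \pi S=\pi'S\quad\Longrightarrow\quad|\Lambda(\pi)-\Lambda(\pi')|\le2\eta.
\end{equation}

\emph{Step 2: Laws with equal success probability.}
Let $\mu<\infty$. Take $x,x'\in\TT$ and $p$ with $0<p<\min(S(x),S(x'))$. For large $t$, there is a mixture of $\delta_x$ and $\delta_t$ with success probability $p$, and its weight on $x$ tends to $p/S(x)$. By~\eqref{eq:mrl}, its value of $\Lambda$ tends to $\mu/p-m(x)$. The same holds for $x'$, so~\eqref{eq:same-p} gives $|m(x)-m(x')|\le2\eta$.

Let $\mu=\infty$, so that $S>0$ everywhere. Take $x<x'$ with $S(x)>S(x')$. For $t>x'$, there is a mixture of $\delta_x$ and $\delta_t$ with success probability $S(x')$, and its weight on $t$ is at least $1-S(x')/S(x)$. Its value of $\Lambda$ therefore tends to infinity. Comparison with $\delta_{x'}$ contradicts~\eqref{eq:same-p}, so no finite $\eta$ exists.
\end{proof}

\begin{remark}[The statistic must be adapted to the mechanism]
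By Step~1, the statistic $g(z_0)$ has infinite uniform error unless $S$ is an affine function of $z_0^x$. Part (a) thus depends on allowing general statistics.
\end{remark}

\subsection{An Upper Bound for All Moments}

\begin{proof}[Proof of Theorem~\ref{thm:D}(b)]
We use the statistics $K_0,\dots,K_{k-1}$. In continuous time, put $\widetilde L=(1-K)/q$. Then
\[
 \widetilde L(z)-L(z)=E\int_0^{T_0}\Bigl(\frac{h(t)}q-1\Bigr)e^{zt}S(t)\,dt.
\]
In discrete time, let $\rho_t=P(T_0\ge t)S(t-1)$, so that $\rho_1=1$ and
\[
 L(z)=\sum_{t\ge1}\rho_t\int_{t-1}^te^{zs}\,ds,\qquad
 1-K(z)=\sum_{t\ge1}\rho_th_te^{zt}.
\]
Put
\[
 \widetilde L(z)=\frac{e^z-1}{z}+\frac{1-e^{-z}}{qz}\bigl(1-K(z)-h_1e^z\bigr).
\]
Then
\[
 \widetilde L(z)-L(z)=\sum_{t\ge2}\Bigl(\frac{h_t}q-1\Bigr)\rho_t\int_{t-1}^te^{zs}\,ds.
\]
In both cases the coefficient $\widetilde L_j$ is a function of $K_0,\dots,K_j$, and $|\widetilde L_j-L_j|\le(\varepsilon/q)L_j$.

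Since $K_0>0$ and $K_j\le0$ for $j\ge1$, all coefficients of $1/K$ are nonnegative. Hence $\psi=k!\,[z^{k-1}](\widetilde L/K)$ satisfies
\[
 \bigl|\psi-E[T^k]\bigr|\le\frac\varepsilon q\,k!\,[z^{k-1}]\frac LK=\frac\varepsilon q\,E[T^k].\qedhere
\]
\end{proof}

For base laws on $\{1,\dots,N\}$, this proof uses the hazard bound only for $2\le t\le N$. Taking for $q$ the midpoint $\bar q$ of the range of $h_2,\dots,h_N$ gives relative error at most $\omega/(2\bar q)$. We now prove a lower bound of the same order.

\subsection{The Matching Lower Bound in Discrete Time}

\begin{proof}[Proof of Theorem~\ref{thm:D}(c)]
All norms are Euclidean, and all constants depend only on $k,N,h_1,q$. Take $\varepsilon_0<\frac12\min(q,1-q)$, so that $S(N)$ is bounded below. We may assume $\omega>0$. Let $\Phi$ be given by~\eqref{eq:Phi} with $\varphi(t)=t^k$. Write $y_h$ for the map $y$, extended linearly to signed measures on $\{1,\dots,N\}$. It depends continuously on $h=(h_2,\dots,h_N)$.

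\emph{Step 1: The moment responds to every direction.}
First let $h\equiv q$, and let $Y$ be the affine hull of the vectors $y_h(\pi)$ for laws $\pi$ on $\{1,\dots,N\}$. By Lemma~\ref{lem:mono}, Lemma~\ref{lem:pole} applies to $Y$. Its conclusion~\eqref{eq:pole} cannot hold: differencing $\kappa_1+c\ell_0+\gamma\kappa_0=0$ would give $(t+\gamma)q=c$ for both $t=2$ and $t=3$.

The laws of full support map onto a relatively open subset of $Y$, so the gradients of $\Phi$ at their images span $\RR^{2k}$. Choose such laws $\pi^1,\dots,\pi^{2k}$ whose gradients form a basis. After shrinking $\varepsilon_0$, continuity gives $c_1>0$ such that, for all $h$ under consideration,
\begin{equation}\label{eq:grad}
 \max_i\bigl|\partial_v\Phi(y_h(\pi^i))\bigr|\ge c_1|v|\qquad\text{for all }v\in\RR^{2k}.
\end{equation}

\emph{Step 2: Multiplication by $h$ leaves the polynomials.}
Let $\Pi\subset\RR^{\{2,\dots,N\}}$ be the space of polynomials of degree less than $k$. It has dimension $k$, as there are $N-1\ge k+1$ points. Consider the seminorm
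\[
 h\longmapsto\max\{\dist(hb,\Pi):\ b\in\Pi,\ |b|=1\},
\]
where $hb$ is the pointwise product. It vanishes exactly on the constants. Indeed, if $h\Pi\subset\Pi$, then $h$ is a polynomial of degree $i<k$. If $i\ge1$, then $t^{k-i}h$ has degree $k$ and cannot agree with an element of $\Pi$ at $k+1$ points.

By equivalence of norms modulo constants, the seminorm is at least $c_2\omega$. So there is a unit vector $b\in\Pi$ with
\[
 hb=b_1+\sigma e,\qquad b_1\in\Pi,\quad e\perp\Pi,\quad|e|=1,\quad\sigma\ge c_2\omega.
\]
Since $0\le h_t\le1$, we also have $|b_1|\le1$ and $\sigma\le1$.

\emph{Step 3: A perturbation that the statistics do not detect.}
Identify a signed measure $\nu$ of total mass zero on $\{1,\dots,N\}$ with the vector $\xi$ given by $\xi_t=S(t-1)\,\nu(\{t,\dots,N\})$, $2\le t\le N$. This is a linear bijection with uniformly bounded inverse. Summation by parts and~\eqref{eq:increment} give
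\[
 \nu u_{a,0}=\langle\xi,\bar a\rangle,\qquad \nu u_{0,a}=-\langle\xi,ha\rangle\qquad(a\in\Pi).
\]
The left sides are linear forms in $v=y_h(\nu)$ whose coefficients depend only on $a$. Hence
\begin{equation}\label{eq:dual}
 |\langle\xi,a\rangle|\le C|a||v|,\qquad|\langle\xi,ha\rangle|\le C|a||v|\qquad(a\in\Pi).
\end{equation}

The space $\Pi\oplus\RR e$ has dimension $k+1$. It therefore contains a unit vector $\xi=\xi'+\beta e$, with $\xi'\in\Pi$, whose measure satisfies $\nu f_1=\dots=\nu f_k=0$. By~\eqref{eq:dual}, $|\xi'|\le C|v|$ and
\[
 \sigma|\beta|=|\langle\xi,hb\rangle-\langle\xi,b_1\rangle|\le2C|v|.
\]
It follows that $c_2\omega\le\sigma\le\sigma(|\xi'|+|\beta|)\le3C|v|$.

\emph{Step 4: Two laws with the same statistics.}
Choose $i$ attaining the maximum in~\eqref{eq:grad} for this $v$. Both $|\nu|$ and $|v|$ are uniformly bounded. So are $\Phi$ and its second derivatives at the points $y_h(\pi)$, because $K_0\ge S(N)$ there. Hence, for a sufficiently small constant $s>0$, the measure $\pi^i+s\nu$ is a probability law, and Taylor's formula gives
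\[
 \bigl|\Phi(y_h(\pi^i+s\nu))-\Phi(y_h(\pi^i))\bigr|
 \ge sc_1|v|-C's^2|v|^2\ge\tfrac12sc_1|v|\ge c_3\omega.
\]
The two laws have the same statistics, so $\psi$ errs by at least $c_3\omega/2$ on one of them. Since $E[T^k]$ is uniformly bounded, the claim follows.
\end{proof}

\section{Application: Standard Restart Protocols}\label{sec:app}

The table gives the number of statistics required for $E[T^k]$. Its last column records whether finitely many transform data suffice, in the sense of Theorem~\ref{thm:C}. Time is continuous except in the last two rows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
\textbf{Mechanism} & $d$ & \textbf{Statistics} & \textbf{Transform data}\\
\midrule
Poisson & $0$ & $k$ & yes\\
Fixed timeout $\tau$ & $1$ & $k+1$ & no\\
Uniform on $(0,\tau)$ & $1$ & $k+1$ & no\\
Gamma, integer shape $\beta$ & $\beta-1$ & $k+\min(k,\beta-1)$ & yes\\
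Weibull, integer shape $\beta\ge2$ & $\beta-1$ & $k+\min(k,\beta-1)$ & no\\
Gamma or Weibull, non-integer shape & $\infty$ & $2k$ & no\\
Mixture of two distinct exponentials & $\infty$ & $2k$ & yes\\
\midrule
Geometric tail altered at $e\ge1$ steps $t\ge2$ & $e$ & $k+\min(k,e)$ & no\\
Sibuya, $h_t=c/t$ with $0<c<1$ & $1$ & $k+1$ & no\\
\bottomrule
\end{tabular}
\end{center}

The timeout has the relation $(0,t-\tau)$, and the uniform law has $(1,\tau-t)$. The Gamma law with integer shape and rate $r$ has hazard proportional to $t^{\beta-1}/\sum_{i<\beta}(rt)^i/i!$, which is in lowest terms. The Weibull hazard is proportional to $t^{\beta-1}$. For non-integer shapes the hazard behaves like a non-integer power at $0$. For the mixture it is non-constant and converges exponentially fast. Neither behavior is possible for a rational function. For the altered geometric tail, the relations are the pairs $(qb,b)$ with $b$ vanishing at the altered steps.

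\begin{example}[Gamma intervals]
For shape $\beta$ and rate $r$, the hazard is monotone and tends to $r$. Hence $m$ moves monotonically from $m(0+)=\beta/r$ to $1/r$. By Theorem~\ref{thm:D}(a), the least uniform error in predicting $E[T]$ from one statistic is exactly $|\beta-1|/(2r)$.
\end{example}

\begin{example}[The variance behaves differently]\label{ex:sibuya}
Let $h_t=1/(2t)$ for all $t\ge1$. Then
\[
 E[R;\,R\le x]=\sum_{t\le x}t\,h_t\,S(t-1)=\tfrac12\,\ell_0(x),
\]
so $K_1=-L_0/2$. By~\eqref{eq:moment}, $E[T^2]=2L_1/K_0+(L_0/K_0)^2$, and therefore
\[
 \Var(T)=\frac{E[(T_0\wedge R)^2]}{p}.
\]
Two statistics determine the variance, although $d=1$ and the second moment needs three. So moments cannot be replaced by centered moments in Theorems~\ref{thm:A} and~\ref{thm:B}.
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{Characterization of Catastrophe Mechanisms.}
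The closest work is that of Wang and Lu~\cite{WL26}, who introduced affine PGF structure and derivative reduction and identified the geometric-tail class. Their M\"obius rigidity argument shows that if $g(z_0)$ determines the mean, then $\ell_0$ is an affine function of $S$. This is the prototype of the case $k=n=1$ of Theorem~\ref{thm:A}. They also show that the highest remaining derivative occurs with a nonzero coefficient in their moment formula, whereas our lower bound applies to every choice of statistics. Their stability question is phrased in terms of an intermediate quantity in their moment recursion; Theorem~\ref{thm:D} treats the corresponding question for the moments. We do not address their results on exponential approximation.

\paragraph{Renewal Theory of Restart.}
Lemma~\ref{lem:renewal} is known in continuous~\cite{PR17,CS18} and discrete~\cite{BP21,FP21} time, and it immediately shows that $2k$ statistics suffice. Long~\cite{Long26} uses the memoryless version to obtain exponential limits for the coupon collector with reset. Vidmar~\cite{Vidmar19} studies a dual problem, characterizing the base laws that are improved, worsened or left invariant by every restart law. There the mean residual life of $T_0$ is decisive, while in Theorem~\ref{thm:D}(a) it is that of $R$.

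\paragraph{Counting Statistics.}
Up to a boundedness convention, our count is the elicitation complexity with respect to linear properties, as defined by Frongillo and Kash~\cite{FK21} following Lambert, Pennock and Shoham~\cite{LPS08}. Detecting superfluous linear variables through vanishing directional derivatives is a standard device; see Carlini~\cite{Carlini06} for polynomials. The part specific to restart is the exclusion of such directions in Lemma~\ref{lem:pole} and Theorem~\ref{thm:count}.

\paragraph{Characterization of Lifetime Distributions.}
Characterizing a law by a relation between truncated moments is a classical idea~\cite{GTS84}, and Proposition~\ref{prop:dim} is in that tradition. The characterization of the exponential law by constant mean residual life, and its stability, are also classical~\cite{AV86}. The survival functions in Theorem~\ref{thm:C} are of matrix-exponential or matrix-geometric type, whose tractability is well known~\cite{BN17}. The sufficiency half of that theorem is a routine computation, and its content lies in the converse.

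\section{Further Directions}\label{sec:further}

\paragraph{Centered Moments and Cumulants.}
Example~\ref{ex:sibuya} shows that a centered moment can require fewer than $k+\min(k,d)$ statistics. We have not classified the mechanisms for which this occurs.

\paragraph{Stability beyond the Mean.}
The lower bound in Theorem~\ref{thm:D}(c) is restricted to a finite window in discrete time, and its constant is not explicit. An exact error formula for $k\ge2$, valid also in continuous time, remains open. So does a stability theory around mechanisms of degree $d\ge1$.

\end{document}
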